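# A Relay Algorithm and a Nearly Matching Low-Degree Bound for Sparse Collaborative Learning in the Gaussian Rank-One Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse collaborative learning fits a sparse predictor to each of several datasets recorded on the same subjects, using both a shared response and the agreement between the datasets. We study how many subjects this requires. Our model has a fixed number of Gaussian datasets with arbitrary dimensions and sparsities and with well-conditioned covariances. Each dataset is linked to the others, and to a continuous or binary response, through one sparse direction. For every budget $D$ up to the smallest sparsity, we give an explicit max–min formula $N_k(D)$ involving paths through the datasets. With $p$ the total dimension, a gradient projection relay algorithm learns the $k$th direction from $n=O(N_k(D)\log^2p)$ subjects in time $n^2p^{O(D)}$. Conversely, under a flat sparse prior and a nondegeneracy condition, no polynomial of degree $D$ is asymptotically correlated with the signal when $n+D=o(N_k(D))$. The formula shows that collaboration can save a polynomial factor. In some regimes the algorithm succeeds with all the sources, while low-degree estimation fails once any auxiliary source is removed, even one whose own signal cannot be estimated by any method.

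## 1 Introduction

Suppose that two groups of features $X_1\in\mathbb R^{n\times p_1}$, $X_2\in\mathbb R^{n\times p_2}$ and a response $\mathbf y\in\mathbb R^n$ are recorded on the same $n$ subjects. Building on the collaborative regression of Gross and Tibshirani [8], Sun, Kong and Zhou [17] introduced sparse collaborative learning (SCL). With the squared loss, it reads

$$
\min_{\|\beta_1\|_0\le s_1,\ \|\beta_2\|_0\le s_2}\ \frac1{2n}\Big[a\|\mathbf y-X_1\beta_1\|^2+b\|\mathbf y-X_2\beta_2\|^2+c\|X_1\beta_1-X_2\beta_2\|^2\Big].\tag{1.1}
$$

They proved, under a regularity condition, that a gradient projection Newton algorithm converges to a local minimizer.

That analysis leaves open the question behind the model: how much can be learned efficiently from the three sources together that cannot be learned from two of them? Gross and Tibshirani asked in particular whether a dataset available only in training can improve prediction from the other one. Their simulations were discouraging. Ding et al. [4] showed, in a latent factor model, that a small agreement penalty lowers the mean squared error, but not that it changes the order of the sample size.

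We study the question in the single canonical pair model of sparse canonical correlation analysis (CCA) [3], extended by a response. Dataset $k$ carries an $s_k$-sparse direction $\theta_k$. Up to constant factors, the two resulting scores have correlation $\lambda$ with each other and correlations $\rho_1,\rho_2$ with the response. For two datasets and polynomial time, our threshold for learning $\theta_k$ is

$$
N_k=\max\left\{\frac{s_k}{\max\{\rho_k^2,\lambda^2\}},\ \min\left\{\frac{s_1}{\rho_1^2},\ \frac{s_2}{\rho_2^2},\ \frac{d_1d_2}{\lambda^2},\ \frac{\sqrt{p_1s_2}}{|\rho_1\lambda|},\ \frac{\sqrt{p_2s_1}}{|\rho_2\lambda|}\right\}\right\},\tag{1.2}
$$

where $d_j=\min\{s_j,\sqrt{p_j}\}$. In the inner minimum, the first two terms are the costs of separate regressions, and the third is the cost of sparse CCA. The last two use all three sources. They correspond to a *relay*: one dataset builds a dense predictor of the response, which may be almost uncorrelated with the truth, and the other dataset is regressed sparsely on that predictor.

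Our results hold for any fixed number $K$ of datasets in the Gaussian model of Definition 2.1, and for any integer budget $1\le D\le\min_ks_k$. They are stated through a max–min formula $N_k(D)$ (Definition 2.2), of which (1.2) is the case $K=2$, $D=1$.

I) We prove a lower bound for polynomial estimators (Theorem 3.1). Assume a flat sparse prior, and assume that the scores other than the $k$th have a well-conditioned correlation matrix. Then every estimator of degree $D$ has squared correlation $O\big(1/p_k+(n+D)^2/N_k(D)^2\big)$ with $\theta_k\theta_k^\top$. The estimator may depend on the response arbitrarily, and no logarithmic factor is lost.

II) We give a gradient projection relay algorithm (GPRA) that learns $\theta_k$ from $O(N_k(D)\log^2p)$ subjects in time $n^2p^{O(D)}$ (Theorem 4.1). It needs no initial point and no knowledge of the correlations. The directions may be arbitrary sparse vectors of constant norm, and the covariances may be any unknown well-conditioned matrices.

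III) We deduce polynomial gains from collaboration (Section 5). For two datasets with sparsity $s$, there is a regime in which about $s^{7/5}$ subjects suffice. With one dataset alone, every method needs order $s^{8/5}$, and so do low-degree estimators that have both datasets but no response. For each $K$, there is a regime in which the gain needs all $K$ datasets, although the directions of $K-2$ of them are statistically unlearnable.

The two bounds match, up to the factor $\log^2p$, under the usual correspondence between degree $D$ and time $p^{\tilde O(D)}$ [14, 16]. That correspondence is a heuristic with known exceptions [2, 20]. Theorem 3.1 is an unconditional statement about polynomials, and only evidence about general algorithms.

Much is known when there is no response. Gao, Ma and Zhou [7] gave a planted clique barrier for sparse CCA at the scale $s_1s_2$, and Laha and Mukherjee [11] gave low-degree evidence for support recovery. Xu, Wang and Eldar [19] improved the upper bound for decaying signals. Du, Hu and Lepsveridze [6] located the dense threshold $\sqrt{p_1p_2}/\lambda^2$ exactly in proportional dimensions. In correlated spiked models of that regime, a second view lowers the threshold by a constant factor [6, 12].

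Among works that use a response, the closest is that of Azar and Nadler [1], who showed that unlabeled data save a constant fraction of the labels in sparse Gaussian classification. Replacing the response by a fitted value before sparse regression is the preconditioning idea of Paul et al. [13], and its link to collaborative regression is noted in [8]. To our knowledge, the relay thresholds, the max–min formula and the corresponding lower bound are new.

Section 2 defines the model and the threshold and collects three tools. Section 3 proves the lower bounds, and Section 4 analyzes the algorithm. Section 5 gives the examples, and Section 6 concludes.

## 2 Preliminaries

Write $[K]=\{1,\dots,K\}$ and $p=1+p_1+\dots+p_K$. The index $0$ refers to the response. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\Gamma(\mathbf v)$ is the support of $\mathbf v$. The vector $\mathbf v_S$ agrees with $\mathbf v$ on $S$ and vanishes elsewhere. The projection $\Pi_s$ keeps $s$ entries of largest magnitude, or all entries if there are at most $s$. We fix $K$ and $\kappa\ge1$. The letters $C$ and $c$ denote positive constants that depend only on $K$ and $\kappa$.

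**Definition 2.1 (Model).** Let $1\le s_k\le p_k$, and let $\Lambda=(\lambda_{jk})_{0\le j,k\le K}$ be a correlation matrix. Independently for each of $n$ subjects, draw independent vectors $(g_0,\dots,g_K)\sim\mathcal N(0,\Lambda)$ and $\xi_k\sim\mathcal N(0,I_{p_k})$, $k\in[K]$. The subject's row of $X_k$ is

$$
\mathbf x_k=\Omega_k^{1/2}\big[g_k\phi_k+(I-\phi_k\phi_k^\top)^{1/2}\xi_k\big],\qquad \phi_k=\Omega_k^{1/2}\theta_k,\quad\|\phi_k\|\le1 .
$$

The response is either $y=g_0$, or a sign that equals $1$ with conditional probability $1/(1+e^{-g_0})$ given everything else. The parameters are *admissible* if, for all $k\in[K]$,

$$
\kappa^{-1}I\preceq\Omega_k\preceq\kappa I,\qquad\|\theta_k\|_0\le s_k,\qquad 1/4\le\theta_k^\top\Omega_k\theta_k\le1 .
$$

Put $\mathbf x_0=y$, $X_0=\mathbf y$, $\Omega_0=1$ and $\theta_0=\mathbb E[yg_0]$. For both types of response, $\theta_0$ is an absolute constant in $(0,1]$. Then

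$$
\mathbb E\,\mathbf x_k\mathbf x_k^\top=\Omega_k,\qquad\mathbb E\,\mathbf x_j\mathbf x_k^\top=\lambda_{jk}\,\Omega_j\theta_j\theta_k^\top\Omega_k\quad(0\le j\ne k\le K).\tag{2.1}
$$

The best linear predictor of $y$ from $\mathbf x_k$ therefore has coefficients proportional to $\theta_k$. So does the $k$th block of the population minimizer of (1.1). We measure the quality of an estimate $\mathbf v\neq0$ by the correlation of the scores,

$$
\operatorname{cor}_k(\mathbf v)=\frac{|\mathbf v^\top\Omega_k\theta_k|}{(\mathbf v^\top\Omega_k\mathbf v)^{1/2}(\theta_k^\top\Omega_k\theta_k)^{1/2}} .
$$

**Definition 2.2 (Threshold).** Let $1\le D\le\min_ks_k$ be an integer, and put $d_k=\min\{s_k/\sqrt D,\sqrt{p_k}\}$. Let $L$ be a proper subset of $\{0,\dots,K\}$ containing $0$. A *path from $L$* is a sequence of distinct indices $k_0,\dots,k_\ell$ with $\ell\ge1$, $k_0\in L$ and $k_1,\dots,k_\ell\notin L$. With $1/0=\infty$, define

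$$
\nu(L)=\min\left\{\min_{\substack{j,k\notin L\\ j\ne k}}\frac{d_jd_k}{\lambda_{jk}^2},\ \ \min_{\text{paths from }L}\left(\frac{p_{k_1}\cdots p_{k_{\ell-1}}\,s_{k_\ell}}{\lambda_{k_0k_1}^2\cdots\lambda_{k_{\ell-1}k_\ell}^2}\right)^{1/\ell}\right\},\qquad N_k(D)=\max_{L\not\ni k}\nu(L).
$$

Thus $\nu(L)$ is the cost of learning one more direction when those in $L$ are known, and $N_k(D)$ is the worst bottleneck on the way to $k$. Taking $L$ to be the complement of $\{k\}$ shows that $N_k(D)\ge s_k$. The definition of $d_k$ gives

$$
N_k(D)\ge N_k(1)/D.\tag{2.2}
$$

**Definition 2.3 (Flat prior and polynomial estimators).** Let $\Omega_k=I$. In dataset $k$, fix $s_k$ disjoint sets of $q_k=\lfloor p_k/s_k\rfloor$ coordinates, called *cells*. Under the *flat prior*, $\theta_k$ vanishes outside the cells, and its restrictions to the cells are independent, also across datasets. Each restriction is zero with probability $1/2$. Otherwise it has a single entry $\pm s_k^{-1/2}$, with uniform position and sign.

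An *estimator of degree $D$* is a square-integrable $p_k\times p_k$ matrix $F$ whose entries are polynomials of degree at most $D$ in $X_1,\dots,X_K$. Their coefficients may be any measurable functions of $\mathbf y$.

By Hoeffding's inequality, the flat prior gives admissible parameters with probability at least $1-\sum_ke^{-s_k/8}$.

Our first tool turns the path formula into a system of inequalities.

**Proposition 2.1.** *Let $\nu$ be finite with $0<\nu\le\nu(L)$, and put $R_j=1$ for $j\in L$. There are numbers $R_k\in[D/s_k,1]$, $k\notin L$, such that*

$$
\nu\lambda_{jk}^2R_j\le\sigma_k:=\min\{s_k,p_kR_k\}\qquad\text{for all }k\notin L\text{ and }j\ne k.\tag{2.3}
$$

*Proof.* Give a sequence $k_0,\dots,k_\ell$ the value $\prod_{i=1}^\ell(\nu\lambda_{k_{i-1}k_i}^2/p_{k_i})$. Let $P_k$ be the largest value of a path from $L$ that ends at $k$. Since $\nu\le\nu(L)$, we have $p_kP_k\le s_k$. Paths of length one give $\nu\lambda_{jk}^2\le p_kP_k$ for $j\in L$.

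For distinct $j,k\notin L$, we claim that $\nu\lambda_{jk}^2P_j\le p_kP_k$. Append $k$ to an optimal path ending at $j$. If the result is a path, the claim follows. Otherwise it is a path to $k$ followed by a cycle outside $L$. Each edge $ii'$ of the cycle satisfies $\nu\lambda_{ii'}^2\le d_id_{i'}\le\sqrt{p_ip_{i'}}$. The cycle thus contributes a factor of at most one, and the claim follows again.

Next put $Q_k=\sqrt D/d_k=\max\{D/s_k,\sqrt{D/p_k}\}\le1$. For distinct $j,k\notin L$,

$$
\nu\lambda_{jk}^2Q_j\le\sqrt D\,d_k=d_k^2Q_k\le\min\{s_k,p_kQ_k\}.
$$

Hence $R_k=\max\{P_k,Q_k\}$ has the required properties. ∎

For a polynomial $Q(T)=\sum_\alpha Q_\alpha T^\alpha$, let $\|Q\|_*^2=\sum_\alpha\alpha!\,Q_\alpha^2$. Let $\mathrm{He}[Q]$ be obtained by replacing each monomial $T^\alpha$ with the monic Hermite polynomial $\mathrm{He}_\alpha$. For a standard Gaussian array $X$ and a polynomial $f$,

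$$
\mathbb E[(Q(\partial)f)(X)]=\mathbb E[\mathrm{He}[Q](X)f(X)],\qquad\mathbb E[\mathrm{He}[Q](X)^2]=\|Q\|_*^2.\tag{2.4}
$$

**Lemma 2.1.** *Let $T$ have columns $T_1,\dots,T_M\in\mathbb R^n$, and let $e_1,\dots,e_M\in\mathbb R^n$ be any unit vectors. If*

$$
Q(T)=\sum_{i\in[M]^{r+2m}}\gamma_i\prod_{a=1}^r\langle e_{i_a},T_{i_a}\rangle\prod_{a=1}^m\langle T_{i_{r+2a-1}},T_{i_{r+2a}}\rangle,
$$

*then $\|Q\|_*^2\le2^{r+3m}\,r!\,m!\,(n+2m)^m\sum_i\gamma_i^2$.*

*Proof.* For products of linear forms, $\langle\prod_a\varphi_a,\prod_a\psi_a\rangle_*=\sum_\pi\prod_a\langle\varphi_{\pi(a)},\psi_a\rangle$, where $\pi$ runs over permutations. Expanding each $\langle T_i,T_j\rangle$ over the $n$ rows gives

$$
\|Q\|_*^2=\sum_\pi\sum_i\gamma_i\gamma_{i\circ\pi}\,\omega(\pi,i),
$$

where $\omega$ is described as follows. Take two copies of the positions $1,\dots,r+2m$. Join $r+2a-1$ to $r+2a$ within each copy, and join the two copies according to $\pi$. The result is a union of cycles and paths. Summation over the row indices gives a factor $n$ for each cycle and an inner product of two unit vectors for each path.

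Hence $|\omega(\pi,i)|\le n^{\mathrm{cyc}(\pi)}$, and $\omega=n^{\mathrm{cyc}(\pi)}$ when $M=1$. The Cauchy–Schwarz inequality now gives

$$
\|Q\|_*^2\le\Big(\sum_i\gamma_i^2\Big)\sum_\pi n^{\mathrm{cyc}(\pi)}=\Big(\sum_i\gamma_i^2\Big)\|t_1^rS^m\|_*^2,\qquad S=t_1^2+\dots+t_n^2 .
$$

Applying the Laplacian $m$ times yields

$$
\|S^m\|_*^2=S(\partial)^mS^m=\prod_{i=1}^m2i(n+2i-2)\le2^mm!(n+2m)^m.
$$

Multiplying a polynomial of degree $h$ by $t_1$ multiplies its squared norm by at most $h+1$. The factor $t_1^r$ therefore costs at most $(r+2m)!/(2m)!\le2^{r+2m}r!$. ∎

The last tool is a known property of hard thresholding [10, 15]. We include its short proof.

**Lemma 2.2.** *If $\|\mathbf v^*\|_0\le s<\bar s$, then $\|\Pi_{\bar s}(\zeta)-\mathbf v^*\|\le\big(1+\sqrt{s/(\bar s-s)}\big)\|\zeta-\mathbf v^*\|$ for every $\zeta$.*

*Proof.* Let $S=\Gamma(\mathbf v^*)$ and $S'=\Gamma(\Pi_{\bar s}(\zeta))$. We may assume $|S'|=\bar s$, since otherwise $\Pi_{\bar s}(\zeta)=\zeta$. We have $\Pi_{\bar s}(\zeta)-\mathbf v^*=(\zeta-\mathbf v^*)_{S\cup S'}-\zeta_{S\setminus S'}$. Every entry of $\zeta$ in $S'$ dominates every entry outside it, so

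$$
\|\zeta_{S\setminus S'}\|^2\le\frac s{\bar s-s}\|\zeta_{S'\setminus S}\|^2\le\frac s{\bar s-s}\|\zeta-\mathbf v^*\|^2.
$$

The triangle inequality finishes the proof. ∎

## 3 Necessary Conditions on the Sample Size

We bound the estimation error directly, by the dual certificate method of Sohn and Wein [16], which extends that of Schramm and Wein [14]. Our certificate is modelled on theirs for the planted submatrix problem. Two further points need care here. The signal lies partly in the covariance, which Lemma 2.1 handles. Also, the resulting sum over graphs involves datasets of very different sizes, which Proposition 2.1 handles.

Throughout this section the prior is flat, and $k\in[K]$ satisfies the following condition:

$$
\text{deleting row and column }k\text{ of }\Lambda\text{ leaves a matrix with eigenvalues at least }1/\kappa.\tag{3.1}
$$

For $K=2$, this only asks that the other dataset's score have absolute correlation at most $1-1/\kappa$ with $g_0$. The two datasets may agree arbitrarily well.

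Fix $L$ with $0\in L$ and $k\notin L$, and let $H$ be its complement. Let $\mathcal G$ be generated by $\mathbf y$, by the scores $g_j$, $j\in L$, of all subjects, and by $(\theta_j,X_j)$ for $j\in L\setminus\{0\}$. The vector $\theta=(\theta_j)_{j\in H}$ is independent of $\mathcal G$. Put

$$
B=\Lambda_{HL}\Lambda_{LL}^{-1}\Lambda_{LH},\qquad A=\Lambda_{HH}-I-B.
$$

We have $0\preceq B\preceq\Lambda_{HH}$, so $B_{ij}^2\le B_{ii}B_{jj}\le B_{jj}$. Together with (3.1), this gives

$$
B_{jj}\le\kappa\sum_{i\in L}\lambda_{ij}^2,\qquad A_{ij}^2\le2\lambda_{ij}^2\mathbf 1_{\{i\ne j\}}+2B_{jj}\qquad(i,j\in H).\tag{3.2}
$$

For $j\in H$, let $\mu_j\in\mathbb R^n$ list the conditional means of the subjects' scores $g_j$ given $\mathcal G$. Then $\mu_j\sim\mathcal N(0,B_{jj}I_n)$. Given $\mathcal G$ and $\theta$, the matrix $X=(X_j)_{j\in H}$ has independent Gaussian rows, with

$$
\mathbb E[X_j\mid\mathcal G,\theta]=\mu_j\theta_j^\top,\qquad\text{row covariance }\ I+(A_{ij}\theta_i\theta_j^\top)_{i,j\in H}.\tag{3.3}
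$$

The letters $u,v,w$ now denote cells of datasets in $H$, and $\theta^u$ is the restriction of $\theta$ to $u$. In symbols such as $s_u$, $p_u$, $\mu_u$ and $A_{uu'}$, a cell stands for its dataset.

A *graph* $G$ is a finite multiset of *legs* and *links*. A leg is attached to one cell. A link joins two cells, which may coincide. For cells $v,w$ of dataset $k$, possibly equal, we use the following notation.

- $\mathcal C_{vw}$ is the set of graphs in which every cell that occurs is connected to $v$ or $w$ through links.
- $V(G)$ consists of $v$, $w$ and the cells that occur in $G$.
- $\deg u$ is the number of ends of legs and links at $u$, plus the number of occurrences of $u$ in the pair $(v,w)$.
- $\mathcal C^D_{vw}$ is the set of graphs in $\mathcal C_{vw}$ whose degrees are all even and whose numbers $r$ of legs and $m$ of links satisfy $r+2m\le D$.

With $\bar n=n+2D$, define

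$$
\operatorname{wt}(G)=\prod_{\text{legs }u}4\bar nB_{uu}\prod_{\text{links }uu'}8\bar nA_{uu'}^2\prod_{u\in V(G)}\frac{s_u^{1-\deg u}}{p_u},\qquad\mathcal S=\sum_{v,w}\sum_{G\in\mathcal C_{vw}^D}\operatorname{wt}(G).
$$

**Lemma 3.1.** *Every estimator $F$ of degree $D$ satisfies $\big(\mathbb E\langle F,\theta_k\theta_k^\top\rangle\big)^2\le4\mathcal S\,\mathbb E\|F\|^2$.*

*Proof.* Until Step 3, expectations are conditional on $\mathcal G$. Thus $F$ is a polynomial in $X$ of degree at most $D$.

*Step 1: the certificate.* By (3.3), the moment generating function of $X$ given $\theta$ is $\exp(\|T\|^2/2+\mathcal H_\theta(T))$, where

$$
\mathcal H_\theta(T)=\sum_u\langle\mu_u,T\theta^u\rangle+\frac12\sum_{u,u'}A_{uu'}\langle T\theta^u,T\theta^{u'}\rangle .
$$

Comparing moments shows that every polynomial $f$ satisfies

$$
\mathbb E[f(X)\mid\theta]=\mathbb E_0\big[(e^{\mathcal H_\theta(\partial)}f)(X)\big],\tag{3.4}
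$$

where $X$ is standard Gaussian under $\mathbb E_0$. Only finitely many terms of the exponential series act on $f$.

Write $\mathcal H_\theta=\sum_eh_e$, with one term for each possible leg or link. Then $e^{\mathcal H_\theta}=\sum_Gh_G$, where $h_G=\prod_eh_e^{m_e}/m_e!$ and $m_e$ is the multiplicity of $e$ in $G$. For a graph $G\in\mathcal C_{vw}$ and a set of cells $V$, define

$$
P_G^{vw}(T)=\mathbb E[\theta^v(\theta^w)^\top h_G(T)],\qquad Z_V=2^{|V|}\,\mathbf 1\{\theta^u=0\text{ for all }u\in V\}.
$$

Every graph splits uniquely into some $G\in\mathcal C_{vw}$ and a graph $G'$ that avoids $V(G)$, and its term is $h_Gh_{G'}$. The cells are independent, and each is zero with probability $1/2$. Hence the sum of $\mathbb Eh_{G'}$ over all such $G'$ equals $\mathbb E[Z_{V(G)}e^{\mathcal H_\theta}]$. We obtain the identity of formal power series

$$
\mathbb E[\theta^v(\theta^w)^\top e^{\mathcal H_\theta}]=\sum_{G\in\mathcal C_{vw}}P_G^{vw}\ \mathbb E[Z_{V(G)}e^{\mathcal H_\theta}].
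$$

Substitute $T=\partial$, apply both sides to $F$, and use (3.4). This gives

$$
\mathbb E\langle\theta^v(\theta^w)^\top,F\rangle=\sum_{G\in\mathcal C_{vw}^D}\mathbb E\big[Z_{V(G)}\langle P_G^{vw}(\partial),F\rangle(X)\big].
$$

We could restrict the sum to $\mathcal C_{vw}^D$ for two reasons. The polynomial $P_G^{vw}$ is homogeneous of degree $r+2m$, and it vanishes by sign symmetry if some cell has odd degree.

Given any $\theta$ with $Z_V\ne0$, the columns of $X$ in the cells of $V$ are standard Gaussian and independent of the other columns. The polynomial $P_G^{vw}$ involves only columns in the cells of $V(G)$. We may therefore apply (2.4) in those columns, and obtain

$$
\mathbb E\langle\theta_k\theta_k^\top,F\rangle=\mathbb E\langle W,F\rangle,\qquad W=\sum_{v,w}\sum_{G\in\mathcal C_{vw}^D}Z_{V(G)}\,\mathrm{He}[P_G^{vw}](X).\tag{3.5}
$$

*Step 2: its norm.* Let $W_{r,m}$ collect the graphs with $r$ legs and $m$ links. Different pairs $(v,w)$ occupy different entries of the matrix.

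For fixed $(v,w)$, terms with different vertex sets $V\ne V'$ are orthogonal. Indeed, each monomial of $P_G^{vw}$ uses every cell of $V(G)\setminus\{v,w\}$ and no cell outside $V(G)$. The two terms thus have no common monomial, and all their variables are independent standard Gaussians when $Z_VZ_{V'}\ne0$. Since $\mathbb EZ_V^2=2^{|V|}$,

$$
\mathbb E\|W_{r,m}\|^2=\sum_{v,w}\sum_V2^{|V|}\Big\|\sum_{G:\,V(G)=V}P_G^{vw}\Big\|_*^2.\tag{3.6}
$$

Here $G$ has $r$ legs and $m$ links, and the squared norm is summed over the matrix entries.

A *listing* of $G$ is a sequence of $r+2m$ cells that gives first its legs and then the two ends of each link. A graph has at most $r!\,m!\,2^m$ listings, and

$$
h_G=\frac1{r!\,m!\,2^m}\sum_{\text{listings of }G}\ \prod_{\text{legs }u}\langle\mu_u,T\theta^u\rangle\prod_{\text{links }uu'}A_{uu'}\langle T\theta^u,T\theta^{u'}\rangle .
$$

Entry $(\iota,\iota')$ of the inner sum in (3.6), with $\iota\in v$ and $\iota'\in w$, therefore has the form in Lemma 2.1. The unit vectors are the directions of the $\mu_u$, chosen arbitrarily when $\mu_u=0$. If the cells of the coordinates $i_1,\dots,i_{r+2m}$ list one of the graphs in the sum, then

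$$
\gamma_i=\frac1{r!\,m!\,2^m}\prod_{\text{legs}}\|\mu_u\|\prod_{\text{links}}A_{uu'}\cdot\mathbb E\big[\theta(\iota)\theta(\iota')\theta(i_1)\cdots\theta(i_{r+2m})\big],
$$

where $\theta(i)$ denotes coordinate $i$ of $\theta$. Otherwise $\gamma_i=0$.

For a fixed listing, the squares of these moments, summed over $\iota,\iota'$ and $i$, give $\prod_{u\in V}\|\mathbb E(\theta^u)^{\otimes\deg u}\|^2$. For even $h\ge2$, the tensor $\mathbb E(\theta^u)^{\otimes h}$ has $q_u$ nonzero entries, each equal to $s_u^{-h/2}/(2q_u)$. Since $2q_u\ge p_u/s_u$,

$$
2\,\|\mathbb E(\theta^u)^{\otimes h}\|^2=\frac{s_u^{-h}}{2q_u}\le\frac{s_u^{1-h}}{p_u}.
$$

This absorbs the factor $2^{|V|}$ in (3.6). Lemma 2.1 and the bound on the number of listings now give

$$
\mathbb E\|W_{r,m}\|^2\le2^{r+2m}\bar n^m\sum_{v,w}\sum_G\ \prod_{\text{legs}}\|\mu_u\|^2\prod_{\text{links}}A_{uu'}^2\prod_{u\in V(G)}\frac{s_u^{1-\deg u}}{p_u}.
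$$

*Step 3: averaging over $\mathcal G$.* We have $\mathbb E(\chi_n^2)^r\le\bar n^r$ for $r\le D$. Hölder's inequality thus gives $\mathbb E\prod_{\text{legs}}\|\mu_u\|^2\le\prod_{\text{legs}}\bar nB_{uu}$. Since $\sum_{r,m\ge0}2^{-r-m}=4$, the Cauchy–Schwarz inequality yields

$$
\mathbb E\|W\|^2\le4\sum_{r,m}2^{r+m}\,\mathbb E\|W_{r,m}\|^2\le4\mathcal S.
$$

A last application of Cauchy–Schwarz, to (3.5), proves the lemma. ∎

We next bound $\mathcal S$ by encoding graphs as trees.

**Lemma 3.2.** *Let $\nu$ be finite with $0<\nu\le\nu(L)$. If $\delta:=68\kappa K^2\bar n/\nu\le1/4$, then $\mathcal S\le16\delta^2+4/p_k$.*

*Proof.* Take $R_j$ and $\sigma_j$ from Proposition 2.1. Since $|L|\le K$ and $R_i\le1$, inequalities (2.3) and (3.2) give

$$
\nu B_{jj}\le\kappa K\sigma_j,\qquad\nu A_{ij}^2R_i\le4\kappa K\sigma_j\qquad(i,j\in H).\tag{3.7}
$$

*Step 1: a family of trees.* Consider finite rooted trees with ordered children, in which the root is an inner node. Every inner node is labelled by a cell and has at least one child. An inner node in dataset $j$ with $h$ children has weight $s_j^{-h}/p_j$. Each of its children contributes a further factor, according to its kind.

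| Kind of child | Factor |
|---|---|
| inner node in dataset $i$ | $8\bar nA_{ij}^2$ |
| leaf called a *leg* | $4\bar nB_{jj}$ |
| leaf called a *pointer*, with a label $(i,e)\in H\times\{0,\dots,D-1\}$ | $8\bar nA_{ij}^2/s_i$ |
| leaf called a *mark* | $\delta\sigma_j$ |

The weight of a tree is the product of all these weights and factors. Let $\mathcal T_j$ be the total weight of the trees rooted in dataset $j$. We claim that

$$
\mathcal T_j\le4\delta\sigma_j/p_j\le R_j.\tag{3.8}
$$

The second inequality holds because $\delta\le1/4$. We prove the first for trees of bounded height, by induction on the height. There are no trees of height zero. In the inductive step, $|H|\le K$ and (3.7) show that the total weight available for one child, together with its descendants, is at most

$$
4\bar nB_{jj}+\delta\sigma_j+\sum_{i\in H}8\bar nA_{ij}^2\Big(R_i+\frac D{s_i}\Big)\le\delta\sigma_j+(4\kappa K+64\kappa K^2)\frac{\bar n}\nu\sigma_j\le2\delta\sigma_j .
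$$

The root has $s_j$ possible labels, and $2\delta\sigma_j\le s_j/2$. The total weight is therefore at most

$$
\frac{s_j}{p_j}\sum_{h\ge1}\Big(\frac{2\delta\sigma_j}{s_j}\Big)^h\le\frac{4\delta\sigma_j}{p_j}.
$$

Letting the height tend to infinity proves (3.8).

*Step 2: the encoding.* Let $G\in\mathcal C_{vw}^D$. Suppose first that $v$ and $w$ lie in the same component. Run a depth-first search from $v$ along the links, with fixed rules for ties and for ordering children. This gives a spanning tree on $V(G)$ in which every remaining link joins a node to itself or to one of its ancestors.

Attach each remaining link to its deeper end as a pointer. The label of the pointer records the dataset of the other end and the number of generations between the two ends, which is less than $D$. Attach each leg to its cell, and attach one mark to $w$. Then every $u\in V(G)$ satisfies

$$
\deg u=1+(\text{number of children of }u)+(\text{number of pointers to }u).\tag{3.9}
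$$

The term $1$ counts the link to the parent or, at the root, the first entry of $(v,w)$.

A pointer to $u$ is a descendant of $u$. A cell without children would thus have degree one, which is excluded. So the tree belongs to the family of Step 1. By (3.9), its weight is $\delta\sigma_k\operatorname{wt}(G)$. It also determines $(v,w,G)$. These graphs therefore contribute at most $\mathcal T_k/(\delta\sigma_k)\le4/p_k$ to $\mathcal S$.

If $v$ and $w$ lie in different components, encode the two components from the roots $v$ and $w$, with no mark. The pair of trees determines $(v,w,G)$, and the product of their weights is $\operatorname{wt}(G)$. These graphs contribute at most $\mathcal T_k^2\le16\delta^2$. ∎

**Theorem 3.1.** *Consider the model of Definition 2.1 with the flat prior. Let $k$ satisfy (3.1), and let $1\le D\le\min_js_j$. For every $n$ and every estimator $F$ of degree $D$,*

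$$
\big(\mathbb E\langle F,\theta_k\theta_k^\top\rangle\big)^2\le\Delta\,\mathbb E\|F\|^2,\qquad\Delta=\frac{16}{p_k}+C\left(\frac{n+2D}{N_k(D)}\right)^2 .
$$

*Consequently $\mathbb E\|F-\theta_k\theta_k^\top\|^2\ge\mathbb E\|\theta_k\|^4-\Delta$, where $\mathbb E\|\theta_k\|^4\ge1/4$ is the error of the estimator $F=0$.*

*Proof.* Choose $L$ attaining the maximum in Definition 2.2, and a finite $\nu\le N_k(D)$. If $\delta\le1/4$, Lemmas 3.1 and 3.2 give the first inequality with $16/p_k+64\delta^2$ in place of $\Delta$. If $\delta>1/4$, that inequality is trivial because $\|\theta_k\|\le1$. Now let $\nu$ increase to $N_k(D)$. The second claim follows by expanding the square and using $z^2-2\sqrt\Delta z\ge-\Delta$. ∎

For the examples we also need a bound on unrestricted estimators. It follows from a standard information argument.

**Proposition 3.1.** *Assume the flat prior and (3.1), and suppose that $b_k:=\kappa\sum_{j\ne k}\lambda_{jk}^2\le1/2$. Then every measurable estimator with $\|\hat\theta\|\le1$ satisfies $\mathbb E\langle\hat\theta,\theta_k\rangle^2\le(4nb_k+2)/s_k$.*

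*Proof.* Take $H=\{k\}$, so that $A_{kk}=-B_{kk}$ and $B_{kk}\le b_k$. The Kullback–Leibler divergence of the law (3.3) from the standard Gaussian law, averaged over $\mathcal G$, is $-\frac n2\log(1-B_{kk}\|\theta_k\|^2)\le nb_k$. This bounds the mutual information between $\theta_k$ and the data.

For fixed $\|\mathbf v\|\le1$, the variable $\langle\mathbf v,\theta_k\rangle$ is sub-Gaussian with variance proxy $1/s_k$. Hence $\mathbb E\exp(s_k\langle\mathbf v,\theta_k\rangle^2/4)\le\sqrt2$. The Donsker–Varadhan inequality gives $(s_k/4)\,\mathbb E\langle\hat\theta,\theta_k\rangle^2\le nb_k+\log\sqrt2$. ∎

## 4 Gradient Projection Relay Algorithm

We return to arbitrary admissible parameters. The algorithm keeps a list of candidate directions for each dataset. In every round, the score of each candidate serves as a response for the other datasets. Put

$$
J_0=K+\lceil\log_2p\rceil,\quad J=KJ_0+1,\quad n_0=\Big\lfloor\frac n{J+1}\Big\rfloor,\quad\beta=\frac{n_0}{\log p},\quad\bar s_k=\lceil65\kappa^4\rceil s_k .
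$$

---

**Algorithm 1 (GPRA).** The input consists of the data, $D$, $\kappa$ and $s_1,\dots,s_K$. Form $J+1$ disjoint batches of $n_0$ subjects. Below, $X_j$ denotes the rows of the current batch.

1. *Seeds.* Let $\mathcal W_0^t=\{1\}$ for all $t$. For $k\in[K]$, let $\mathcal W_k^0$ consist of the normalized nonzero vectors in $\{-D,\dots,D\}^{p_k}$ with at most $D$ nonzero entries.

2. *Rounds.* For $t=1,\dots,J$, use batch $t$ and start from $\mathcal W_k^t=\mathcal W_k^{t-1}$. For every $k\in[K]$, every $j\in\{0,\dots,K\}\setminus\{k\}$ and every $\mathbf w\in\mathcal W_j^{t-1}$, set $\mathbf z=X_j\mathbf w$ and do the following.

   - *Relay step.* Compute $\mathbf u=X_k^\top\mathbf z/n_0$.
   - *Gradient projection.* Starting from $\mathbf v^0=0$, perform $\lceil8\kappa^2\log n\rceil$ iterations of
   $$\mathbf v^{i+1}=\Pi_{\bar s_k}\Big(\mathbf v^i-\frac1{2\kappa n_0}X_k^\top(X_k\mathbf v^i-\mathbf z)\Big).$$
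   Let $\mathbf v$ be the image of the last iterate under $\Pi_{s_k}$.
   - Add $\mathbf u/\|\mathbf u\|$ and $\mathbf v/\|\mathbf v\|$ to $\mathcal W_k^t$ whenever they are defined.

3. *Selection.* Use batch $J+1$. For each $k$, consider the triples $(j,\mathbf w,\mathbf v)$ formed for dataset $k$ in round $J$ with $X_k\mathbf v\neq0$. Choose one that maximizes $|\langle X_j\mathbf w,X_k\mathbf v\rangle|/(\sqrt{n_0}\,\|X_k\mathbf v\|)$, and output $\hat\theta_k=\mathbf v/\|\mathbf v\|$. If there is no such triple, output any coordinate vector.

---

**Remark 4.1.** Both steps of a round come from the SCL objective. At $\beta_2=0$, the negative gradient of (1.1) in $\beta_2$ is $X_2^\top(b\mathbf y+cX_1\beta_1)/n$. The relay step is this gradient with $(b,c)=(1,0)$ or $(0,1)$, kept without projection. The second step is projected gradient descent on the same block, with the enlarged support of [10]. Enumerating small seeds to trade time for samples is an idea from sparse PCA [5, 9].

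There are at most $p^{CD}$ seeds, and each round multiplies the total length of the lists by at most $2K+1$. Since $J\le C\log p$, the lists always have at most $p^{CD}$ members. GPRA thus uses at most $n^2p^{CD}$ arithmetic operations.

### 4.1 Progress in one round

For a unit vector $\mathbf w$, define its *alignment* by $a_j(\mathbf w)=\mathbf w^\top\Omega_j\theta_j$. It satisfies $|a_j(\mathbf w)|\le\sqrt\kappa$. Call an event *likely* if its probability is at least $1-1/(2KJp)$.

We use two standard facts. The first is Bernstein's inequality [18, Theorem 2.8.1]. If two variables have sub-Gaussian norms at most $C$ and $1\le h\le n_0$, then the batch mean of their product lies within $C\sqrt{h/n_0}$ of its expectation, with probability at least $1-2e^{-h}$.

The second follows from [18, Theorem 4.6.1] and a union bound over supports. If $\beta\ge Cs_k$, it is likely that

$$
\big|\,\|X_k\mathbf v\|^2/n_0-\mathbf v^\top\Omega_k\mathbf v\big|\le C\sqrt{s_k/\beta}\,\|\mathbf v\|^2\qquad\text{whenever }\|\mathbf v\|_0\le3\bar s_k.\tag{4.1}
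$$

Because $\log(2KJp)\le C\log p$, the constants can be enlarged so that the intersection of any bounded number of such events is likely.

**Lemma 4.1.** *Let $k\in[K]$ and $j\ne k$. Let $\mathbf w$ be a unit vector independent of the current batch, and put $r=\lambda_{jk}a_j(\mathbf w)$. The first statement below always holds, and it is likely that the other two hold.*

1. *Some seed in $\mathcal W_k^0$ has squared alignment at least $D/(16\kappa s_k)$.*
2. *If $\beta r^2\ge C$, then $a_k(\mathbf u/\|\mathbf u\|)^2\ge c\min\{1,\beta r^2/p_k\}$.*
3. *If $\beta\ge Cs_k$, then $\|\mathbf v-r\theta_k\|\le C\sqrt{s_k/\beta}$.*

*Proof.* 1) Let $S=\Gamma(\theta_k)$. Then $\|(\Omega_k\theta_k)_S\|\ge\theta_k^\top\Omega_k\theta_k/\|\theta_k\|\ge1/(2\sqrt\kappa)$. Since $D\le s_k$, the vector $\mathbf h=\Pi_D((\Omega_k\theta_k)_S)$ satisfies $\|\mathbf h\|^2\ge D/(4\kappa s_k)$.

Consider the integer vector with entries $\operatorname{sign}(h_i)\lceil\sqrt D|h_i|/\|\mathbf h\|\rceil$. Its norm is at most $2\sqrt D$, and its inner product with $\Omega_k\theta_k$ is at least $\sqrt D\|\mathbf h\|$. Its normalization is the required seed.

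2) By (2.1), $\mathbb E\mathbf u=r\Omega_k\theta_k$. Apply Bernstein's inequality to each coordinate and to the direction $\Omega_k\theta_k$. This gives

$$
\|\mathbf u-r\Omega_k\theta_k\|\le C\sqrt{p_k/\beta},\qquad|\langle\mathbf u-r\Omega_k\theta_k,\Omega_k\theta_k\rangle|\le C/\sqrt\beta .
$$

We also have $1/(4\kappa)\le\|\Omega_k\theta_k\|^2\le\kappa$. If $\beta r^2$ is large enough, it follows that $\langle\mathbf u,\Omega_k\theta_k\rangle^2\ge cr^2$ and $\|\mathbf u\|^2\le C(r^2+p_k/\beta)$. Taking the ratio proves the claim.

3) Put $\mathbf v^*=r\theta_k$, $\hat\Omega=X_k^\top X_k/n_0$ and $\mathbf e=X_k^\top(\mathbf z-X_k\mathbf v^*)/n_0$. The vector $\mathbf e$ has mean zero, so Bernstein's inequality gives $\|\mathbf e\|_\infty\le C/\sqrt\beta$. The vector $\zeta$ that is projected in iteration $i$ satisfies

$$
\zeta-\mathbf v^*=\Big(I-\frac{\hat\Omega}{2\kappa}\Big)(\mathbf v^i-\mathbf v^*)+\frac{\mathbf e}{2\kappa}.
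$$

Let $U=\Gamma(\mathbf v^i)\cup\Gamma(\mathbf v^{i+1})\cup\Gamma(\mathbf v^*)$. By (4.1), the eigenvalues of $\hat\Omega_{UU}$ lie in $[1/(2\kappa),2\kappa]$. Hence

$$
\|\zeta_U-\mathbf v^*\|\le\Big(1-\frac1{4\kappa^2}\Big)\|\mathbf v^i-\mathbf v^*\|+C\sqrt{s_k/\beta}.
$$

The vector $\mathbf v^{i+1}$ is also a projection of $\zeta_U$. Lemma 2.2 applies with a factor of at most $1+1/(8\kappa^2)$, and gives

$$
\|\mathbf v^{i+1}-\mathbf v^*\|\le\Big(1-\frac1{8\kappa^2}\Big)\|\mathbf v^i-\mathbf v^*\|+C\sqrt{s_k/\beta}.
$$

The initial error is at most $C$. The last iterate therefore has error at most $C/n+C\sqrt{s_k/\beta}$, and the second term absorbs the first. Since $\mathbf v^*$ is $s_k$-sparse, the final projection at most doubles the error. ∎

### 4.2 Global recovery

**Theorem 4.1.** *Consider the model of Definition 2.1 with any correlation matrix $\Lambda$ and any admissible parameters. Let $k\in[K]$, $1\le D\le\min_js_j$ and $0<\varepsilon<1$. If*

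$$
n\ge C\varepsilon^{-2}N_k(D)\log^2p,
$$

*then, with probability at least $1-1/p$, GPRA returns an $s_k$-sparse vector $\hat\theta_k$ with $\operatorname{cor}_k(\hat\theta_k)\ge1-\varepsilon$. It uses at most $n^2p^{CD}$ arithmetic operations.*

*Proof.* Put $\nu=N_k(D)$. The hypothesis gives $\beta\ge C_1\nu/\varepsilon^2$, where the constant $C_1$ can be made as large as needed.

*Step 1: a recursion.* For $i\in[K]$, let $r_{i,t}$ be the largest value of $|\lambda_{ji}a_j(\mathbf w)|$ over $j\ne i$ and $\mathbf w\in\mathcal W_j^t$. A maximizer can be chosen as a function of the first $t$ batches, so Lemma 4.1 applies to it in round $t+1$. We work on the event that these $KJ$ applications all succeed.

For a small constant $c_0>0$, define

$$
R_j^t=\frac1{c_0}\max_{\mathbf w\in\mathcal W_j^t}a_j(\mathbf w)^2,\qquad\tau_i^t=\nu\max_{j\ne i}\lambda_{ji}^2R_j^t=\frac{\nu r_{i,t}^2}{c_0}.
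$$

Both quantities are nondecreasing in $t$. If $c_0$ is small enough, we have

$$
R_0^t\ge1,\qquad R_i^t\ge D/s_i,\qquad R_i^{t+1}\ge2\min\{1,\beta r_{i,t}^2/p_i\}.
$$

The second inequality is part 1 of the lemma. The third follows from part 2 when $\beta r_{i,t}^2\ge C$. Otherwise it follows from part 1, because $s_i\le p_i$.

We also have $R_i^{t+1}\ge1$ whenever $\beta r_{i,t}^2\ge Cs_i$. In that case part 3 applies and places $\mathbf v/\|\mathbf v\|$ close to $\pm\theta_i/\|\theta_i\|$, whose alignment has magnitude at least $1/(2\sqrt\kappa)$.

Finally, $\beta r_{i,t}^2\ge c_0C_1\tau_i^t$. For large $C_1$, we conclude that

$$
\tau_i^t\ge s_i\ \Longrightarrow\ R_i^{t+1}\ge1,\qquad\qquad\tau_i^t<s_i\ \Longrightarrow\ R_i^{t+1}\ge2\tau_i^t/p_i.\tag{4.2}
$$

*Step 2: reaching dataset $k$.* The sets $L_t=\{0\}\cup\{i:\tau_i^t\ge s_i\}$ are nondecreasing. Suppose, for a contradiction, that $L_t=L_{t+J_0}=L$ with $k\notin L$ and $t+J_0<J$. By (4.2),

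$$
\tau_i^{t'+1}\ge\frac{2\nu\lambda_{ji}^2}{p_j}\,\tau_j^{t'}\qquad\text{for distinct }i,j\notin L\text{ and }t\le t'<t+J_0.\tag{4.3}
$$

Since $\nu\ge\nu(L)$, some path or pair in Definition 2.2 has cost at most $\nu$.

Suppose that it is a path $k_0,\dots,k_\ell$. We have $R_{k_0}^{t+1}\ge1$, so $\tau_{k_1}^{t+1}\ge\nu\lambda_{k_0k_1}^2$. Applying (4.3) along the path gives

$$
\tau_{k_\ell}^{t+\ell}\ge\frac{\nu^\ell\,\lambda_{k_0k_1}^2\cdots\lambda_{k_{\ell-1}k_\ell}^2}{p_{k_1}\cdots p_{k_{\ell-1}}}\ge s_{k_\ell}.
$$

As $\ell\le K\le J_0$, this contradicts $k_\ell\notin L$.

Suppose instead that it is a pair, so that $\nu\lambda_{ij}^2\ge d_id_j$. The seeds give $\tau_j^t\ge d_id_jD/s_i$, and likewise with $i$ and $j$ exchanged. Up to symmetry, there are three cases.

- If $d_i=s_i/\sqrt D$ and $d_j=s_j/\sqrt D$, then $\tau_j^t\ge s_j$.
- If $d_i=s_i/\sqrt D$ and $d_j=\sqrt{p_j}$, then (4.3) gives $\tau_i^{t+1}\ge2s_i$.
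- If $d_i=\sqrt{p_i}$ and $d_j=\sqrt{p_j}$, then $\tau_i^t\tau_j^t\ge1$. By (4.3), this product at least quadruples in every round. After $\lceil\log_2p\rceil$ rounds it exceeds $s_is_j$.

Each case puts $i$ or $j$ in $L$, which is again a contradiction. Thus $L_t$ gains an element every $J_0$ rounds until it contains $k$. It follows that $k\in L_{J-1}$.

*Step 3: selection.* Put $r_*=r_{k,J-1}$ and $\eta=\sqrt{s_k/\beta}$. Since $\tau_k^{J-1}\ge s_k$,

$$
\eta/r_*\le\varepsilon/\sqrt{c_0C_1}.
$$

We also have $\beta\ge C_1s_k$, because $\nu\ge s_k$. By part 3 of Lemma 4.1, some triple of round $J$ has $|\lambda_{jk}a_j(\mathbf w)|=r_*$ and $\operatorname{cor}_k(\mathbf v)\ge1-C\eta/r_*$.

The last batch is independent of the triples, and there are at most $p^{CD}\le p^{Cs_k}$ of them. Apply Bernstein's inequality to the numerators of the selection statistic, with $\mathbf v$ normalized, and apply (4.1) to the denominators. It is likely that every triple has a statistic within $C\eta$ of

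$$
|\lambda_{jk}a_j(\mathbf w)|\,(\theta_k^\top\Omega_k\theta_k)^{1/2}\operatorname{cor}_k(\mathbf v).
$$

The first factor never exceeds $r_*$, and the second is at least $1/2$. Comparing the selected triple with the one found above gives $\operatorname{cor}_k(\hat\theta_k)\ge1-C\eta/r_*$. This is at least $1-\varepsilon$ when $C_1$ is large.

We used $KJ+1$ likely events, so the failure probability is at most $1/p$. The operation count was given in Remark 4.1. ∎

## 5 Examples

In both examples the prior is flat and $\kappa=4$. The response may be of either type. The parameters are admissible with probability tending to one, so Theorems 3.1 and 4.1 apply to the same data. To analyze an estimator that ignores a source, we set the correlations of that source to zero. This does not change the law of the remaining data.

We say that a class of estimators *fails* if its best correlation with the signal, in the sense of Theorem 3.1 or Proposition 3.1, tends to zero.

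**Example 5.1 (Three sources beat any two).** Let $M\to\infty$ through the integers, and take

$$
s_1=s_2=M^5,\quad p_1=M^6,\quad p_2=M^{10},\quad\lambda_{01}=\lambda_{02}=M^{-3/2},\quad\lambda_{12}=1/2 .
$$

The five terms of the inner minimum in (1.2) are $M^8$, $M^8$, $4M^8$, $2M^7$ and $2M^9$. Hence $N_1(1)=N_2(1)=2M^7$. Fix $0<\alpha<1$, and let $n=\lfloor M^{8-\alpha}\rfloor$.

- With all three sources, GPRA with $D=1$ learns both directions in polynomial time, with correlation tending to one.
- With the response and only one dataset, all estimators fail, by Proposition 3.1.
- With both datasets but no response, the threshold becomes $4M^8$. By (2.2) and Theorem 3.1, all estimators of degree at most $M^{\alpha/2}$ fail.

The fitted score $\langle\mathbf x_2,\hat\theta_2\rangle$ uses only the second dataset. In this regime, a dataset seen only in training therefore lowers the sample size for learning the best predictive direction by a polynomial factor. This answers the question of [8] affirmatively within the model, and the comparison involves no computational assumption.

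**Example 5.2 (Unlearnable datasets can be indispensable).** Fix $K\ge2$, and let $s\to\infty$. Take $s_k=s$ for all $k$, $p_k=s$ for $k<K$, and $p_K=s^2$. Let $\Lambda$ be tridiagonal, with

$$
\lambda_{k-1,k}=s^{-1/4}\quad(1\le k<K),\qquad\lambda_{K-1,K}=1/2 .
$$

For large $s$, we have $\Lambda\succeq I/4$.

Take $D=1$ and a set $L$ with $K\notin L$. Every pair costs at least $s^{3/2}$, and so does every path that does not end at $K$. The only path to $K$ of finite cost starts at $\max L$. It has length $\ell=K-\max L$ and cost $4^{1/\ell}s^{3/2-1/(2\ell)}$. For large $s$, the maximum over $L$ is attained at $L=\{0\}$, so

$$
N_K(1)=4^{1/K}s^{3/2-1/(2K)} .
$$

Fix $0<\alpha<1/(2K)$, and let $n=\lfloor s^{3/2-\alpha}\rfloor$. GPRA then learns $\theta_K$ in polynomial time. If the response or any one of the other datasets is removed, no path of finite cost joins $0$ to $K$, and $N_K(1)\ge s^{3/2}$. All estimators of degree at most $s^{\alpha/2}$ then fail.

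On the other hand, $b_j=8s^{-1/2}$ for $1\le j\le K-2$. By Proposition 3.1, all estimators of $\theta_1,\dots,\theta_{K-2}$ fail, even when they see all the data. These datasets carry the information in the response to dataset $K$ without revealing their own directions.

## 6 Conclusions and Future Work

In the Gaussian model with one sparse direction per dataset, a single max–min formula describes both the sample size at which GPRA succeeds and the sample size below which polynomials of the corresponding degree fail, up to a factor $\log^2p$. The formula combines pairwise correlation analysis with relays along paths, of which ordinary sparse regression is the shortest. The relays that attain it pass through dense intermediate estimates. This suggests that SCL methods may gain from postponing the projection onto the sparsity constraints when the response is weak.

Several questions remain open. We have not treated budgets $D>\min_ks_k$, a growing number of datasets, or several shared directions per dataset. It would also be valuable to remove the logarithmic gap, and to derive the relay thresholds by reduction from a standard hardness assumption.
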